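# Explicit Runge–Kutta methods beyond the absolute stability limit: finite time and steady state

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a uniform step, an explicit Runge–Kutta method needs order $LT$ steps to integrate a stiff system of spectral radius $L$ to time $T$. We determine how many steps the same method needs when its positive step sizes are chosen freely. For linear constant coefficient systems with numerical range in a sector of half-angle less than $\pi/2$, the answer is governed by the extreme zeros $\gamma_-\le\gamma_+$ in $(0,1)$ of a trigonometric sum formed from the roots of the stability polynomial. If these zeros are simple, a method of linear order $p$ needs order $(LT)^{\gamma_+}\varepsilon^{-(1-\gamma_+)/p}$ steps to reach time $T$ with a small error $\varepsilon\ge(LT)^{-p}$. It needs order $\kappa^{\gamma_-}\log(1/\varepsilon)$ steps to reach steady state, where $\kappa$ is the stiffness ratio. For multiple zeros the exponents hold up to an arbitrarily small loss. The lower bounds cover all adaptive step size rules. For an $s$-stage method whose stability polynomial has degree $s$, requiring stability under errors in the right hand side turns the finite time exponent into $1-(1-\gamma_+)/s$. Any larger exponent also suffices for semilinear problems with a globally Lipschitz nonlinearity.

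**Keywords and phrases.** Stiff equations, explicit Runge–Kutta methods, variable step size, absolute stability, steady state, lower bounds.

**Mathematics Subject Classification.** 65L04, 65L06, 65L20, 65F10.

## 1. Introduction

Discretizing a diffusion equation in space leads to a large system

$$x'=b-Ax, \tag{1.1}$$

where the norm $L$ of $A$ grows like the inverse square of the mesh width. Let $x^*$ be a steady state. An explicit $s$-stage Runge–Kutta (RK) method with step sizes $\alpha_1,\alpha_2,\ldots>0$ produces, at the times $t_k=\alpha_1+\dots+\alpha_k$,

$$x_k-x^*=P_k(A)(x_0-x^*),\qquad P_k(\lambda)=\prod_{j=1}^kR(-\alpha_j\lambda). \tag{1.2}$$

Here $R(z)=1+z+\cdots$ is the stability polynomial. Its linear order $p\ge1$ is the largest integer with $R(z)=e^z+O(z^{p+1})$. A uniform step must be $O(1/L)$, and the usual error controllers tend to settle near this limit [9, 10]. Reaching time $T$ then takes order $LT$ steps.

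Ascher, van den Doel, Huang and Svaiter [5] observed that the faster gradient descent methods are forward Euler integrations which owe their speed to large violations of this limit. They examined experimentally whether the advantage survives when the integration stops at a finite time. In their conclusions they also raised the possibility of using other RK methods, and noted that a step with several stages still has only one free parameter. This suggests a basic question. *Given an explicit RK method, how many steps does it need on a stiff problem if nothing but its step sizes may be changed?*

To state the answer, fix $0\le\phi<\pi/2$ and let

$$S=\{re^{i\psi}:r\ge0,\ |\psi|\le\phi\},\qquad S_L=\{\lambda\in S:|\lambda|\le L\}.$$

Let $\mathcal A(L)$ consist of the real square matrices, of any size, with numerical range in $S_L$. Let $\mathcal A(\mu,L)$ consist of those whose numerical range also lies in $\operatorname{Re}\lambda\ge\mu>0$, and put $\kappa=L/\mu$. For $\phi=0$ these are the symmetric matrices with spectrum in $[0,L]$ and $[\mu,L]$.

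Denote the roots of $R$, with multiplicity, by $z_1,\dots,z_d$, $d\le s$. Using arguments in $(-\pi,\pi]$, define

$$m(\gamma)=\sum_{j=1}^d\operatorname{Re}\big[(e^{i\phi}/z_j)^\gamma\big]. \tag{1.3}$$

This function is analytic, with $m(0)=d$ and $m(1)=-\cos\phi<0$. It therefore has a smallest zero $\gamma_-$ and a largest zero $\gamma_+$ in $(0,1)$. We prove the following.

1. **Finite time** (Theorem 2.5). For small $\varepsilon$ and $LT\ge\varepsilon^{-1/p}$, the number of steps needed on $\mathcal A(L)$ to reach time $T$ with error $\varepsilon\|x_0-x^*\|$ is of order
$$(LT)^{\gamma_+}\,(\varepsilon^{-1/p})^{1-\gamma_+}.$$
A uniform step costs the maximum of the stability cost $LT$ and the accuracy cost $\varepsilon^{-1/p}$. Optimal variable steps cost a weighted geometric mean of the two.

2. **Steady state** (Theorem 2.6). For large $\kappa$, reducing the error by a factor $\varepsilon\le1/2$ on $\mathcal A(\mu,L)$ takes order $\kappa^{\gamma_-}\log(1/\varepsilon)$ steps.

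3. **Perturbed and semilinear problems** (Theorem 3.2). If $d=s$ and the integration must also be stable under errors in the right hand side, the finite time exponent becomes
$$\gamma_*=1-(1-\gamma_+)/s<1.$$
Any exponent above $\gamma_*$ suffices for $x'=-Ax+g(x)$ with $g$ globally Lipschitz and $LT$ large.

The first two statements assume that the zero concerned is simple. Otherwise they hold with an arbitrarily small loss in the exponent.

**Example 1.1.** Table 1 lists the exponents of the classical methods for symmetric $A$. For these methods $m$ has a single, simple zero in $(0,1)$; see Proposition 2.1. On the heat equation with mesh width $h$, at a fixed final time and accuracy, the classical fourth order method thus needs about $h^{-1.42}$ steps instead of $h^{-2}$.

TABLE 1. Exponents for $\phi=0$. Decimal values are rounded.

| $s=p$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\gamma_-=\gamma_+$ | $1/2$ | $2/3$ | $0.663$ | $0.708$ |
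| $\gamma_*$ | $1/2$ | $5/6$ | $0.888$ | $0.927$ |

The two zeros can differ. For $R(z)=(1+100z^2)(1+z/1000)^{1000}$ and $\phi=0$,

$$m(\gamma)=2\cdot10^\gamma\cos(\pi\gamma/2)+1000^{1-\gamma}\cos(\pi\gamma).$$

Here $m(2/3)<0<m(5/6)$, so $\gamma_-<2/3$ and $\gamma_+>5/6$. Following the trajectory is then polynomially harder than finding its limit.

For forward Euler on linear problems the exponent is classical. Chebyshev step sizes go back to Young [16] and underlie super-time-stepping [3]. Stable orderings of these steps are analyzed in [2, 11]. The view of step sizes as a measure with a logarithmic potential appears in [4, 13], and [13] generates the steps from low discrepancy sequences. Mixtures of small damping steps and large steps are used for stiff problems in [7, 8].

Stabilized RK methods [1, 14] attain a square root cost on symmetric problems by redesigning the method and letting its number of stages grow. Our results do not give a faster solver than these. They give the complexity of each fixed method.

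The closest earlier work is by Wu, Zheng, Cai and Luo [15]. They accelerate the extragradient method on biaffine min-max problems with power law step sizes, and prove a nearly matching lower bound by weak duality. Both ideas are used here. Their setting has a particular two-stage polynomial and an imaginary spectrum, and their goal is the decay of the gradient norm. We treat all explicit RK methods, and also accuracy along the trajectory, perturbations and nonlinear terms. The Mellin transform computation below is a standard one in the theory of entire functions [12].

In Section 2 we construct cycles of steps and prove the results for linear systems. In Section 3 we establish the internal stability of these cycles and treat perturbed and semilinear problems. Section 4 contains conclusions.

## 2. Integrating linear systems

Norms are Euclidean. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the method, on $\phi$ and on the exponent under discussion.

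We use two known results.

- The Crouzeix–Palencia theorem [6]: for entire $f$, $\|f(A)\|$ is at most $1+\sqrt2$ times the maximum of $|f|$ on the numerical range of $A$. For upper bounds it therefore suffices to estimate scalar functions.
- The Phragmén–Lindelöf principle [12]: a function that is subharmonic near $S$, at most $C(1+|\lambda|)$ in $S$, and nonpositive on $\partial S$ is nonpositive in $S$.

### 2.1. Properties of the stability polynomial

Since $\phi<\pi/2$, there are $0<v_0\le1$ and $v_1\ge2$ such that, for $\zeta\in S$,

$$-C|\zeta|\le\log|R(-\zeta)|\le-c|\zeta|\qquad(|\zeta|\le v_0), \tag{2.1a}$$

$$\log|R(-\zeta)|\ge c\log(1+|\zeta|)\qquad(|\zeta|\ge v_1), \tag{2.1b}$$

$$\log|R(-\zeta)|\le\min\{C\log(1+|\zeta|),\ C+s\log(1+|\zeta|)\}. \tag{2.1c}$$

We may also assume that along each ray of $S$ the function $\log|R(-\zeta)|$ has derivative bounded by $C$ for $|\zeta|\le v_0$, and increases for $|\zeta|\ge v_1$. It has at most $2s$ intervals of monotonicity, because $|R|^2$ is a polynomial along the ray. For $t\ge0$ it is below $-t$ on a set of length at most $Ce^{-t/s}$, because such points lie within $Ce^{-t/s}$ of a root.

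Put $q(v)=\log|R(-ve^{i\phi})|$ and $q^\pm=\max(\pm q,0)$. For $0<\gamma<1$,

$$M(\gamma):=\int_0^\infty q(v)v^{-\gamma-1}\,dv=\frac{\pi}{\gamma\sin\pi\gamma}\,m(\gamma). \tag{2.2}$$

Indeed, integration by parts gives $\int_0^\infty\log(1+wv)v^{-\gamma-1}dv=\pi w^\gamma/(\gamma\sin\pi\gamma)$ for $w>0$. This extends analytically to $|\arg w|<\pi$, and its real part extends continuously to the negative axis. Summing over $w=e^{i\phi}/z_j$ gives (2.2). In particular, $M>0$ on $(0,\gamma_-)$ and $M<0$ on $(\gamma_+,1)$.

**Proposition 2.1.**

1. *Forward Euler has $\gamma_\pm=\gamma_E:=\pi/(2\pi-2\phi)$. Every method has $\gamma_-\ge\gamma_E$, with equality if and only if all $-z_j$ lie in $S$. The inequality is strict if $p\ge2$ and $\phi<\pi/4$.*
2. *If $q\le0$ on $(0,\bar v)$ and $q\ge0$ on $(\bar v,\infty)$ for some $\bar v$, then $\gamma_-=\gamma_+$ and this zero is simple.*

*Proof.*

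1. Let $\psi_j=|\arg(-z_j)|$. Pairing conjugate roots gives
$$m(\gamma)=\sum_j|z_j|^{-\gamma}\cos\big(\gamma\min(\phi,\psi_j)\big)\cos\big(\gamma(\pi-\max(\phi,\psi_j))\big).$$
All terms are positive for $\gamma<\gamma_E$. At $\gamma_E$ they are nonnegative, and the $j$th vanishes exactly when $\psi_j\le\phi$. For Euler, $m(\gamma)=\cos(\gamma(\pi-\phi))$. If $p\ge2$ then $\sum_jz_j^{-2}=0$, so some $\psi_j\ge\pi/4$.

2. The derivative of $\bar v^\gamma M(\gamma)$ is $-\int_0^\infty q(v)\log(v/\bar v)(v/\bar v)^{-\gamma}\,dv/v$, which is negative. □

Call $\gamma$ *upper admissible* if $\gamma_+<\gamma<1$, or if $\gamma=\gamma_+$ is a simple zero. Call it *lower admissible* if $0<\gamma<\gamma_-$, or if $\gamma=\gamma_-$ is a simple zero.

By (2.2), step sizes with density $\alpha^{-\gamma-1}$ damp every mode when $M(\gamma)<0$. A finite computation has to cut this density off. The next lemma does so by letting the local exponent drift slowly through a range in which $M$ keeps its sign. This is why the two extreme zeros appear.

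**Lemma 2.2.**

1. *If $\gamma$ is upper admissible, there is $\delta\in(0,\gamma)$ such that*
$$\int_0^\infty\log|R(-\alpha\lambda)|\,\alpha^{-\gamma-1}e^{-\alpha^\delta/\delta}\,d\alpha\le-c\min(|\lambda|,|\lambda|^\beta),\qquad\lambda\in S. \tag{2.3}$$
*Here $\beta=\gamma$ if $\gamma>\gamma_+$, and $\beta=\gamma-\delta$ if $\gamma=\gamma_+$.*

2. *If $\gamma$ is lower admissible, there are $\delta>0$ and $r_0\in(0,1)$ such that*
$$\int_{r_0}^\infty q(\alpha r)\,r^{-\gamma-1}e^{-r^{-\delta}/\delta}\,dr\ge0\qquad\text{for all }\alpha>0. \tag{2.4}$$

*Proof.*

1. Define
$$\chi_\delta(v)=\frac{(v/v_0)^\delta-1}{\delta},\qquad\chi_0(v)=\log(v/v_0),\qquad I_\delta(a)=\int_0^\infty q(v)v^{-\gamma-1}e^{-a\chi_\delta(v)}\,dv.$$
Call the left side of (2.3) $U(\lambda)$. Substituting $v=\alpha r$ gives
$$U(re^{\pm i\phi})=r^\gamma e^{-a/\delta}I_\delta(a),\qquad a=(v_0/r)^\delta. \tag{2.5}$$
By (2.1a) we can choose $a_1\in(0,1-\gamma)$ so close to $1-\gamma$ that
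$$\int_0^{v_0}q(v)v^{-\gamma-1}e^{-a_1\chi_\delta(v)}\,dv+\int_{v_0}^\infty q^+(v)v^{-\gamma-1}\,dv<0 \tag{2.6}$$
for $\delta=0$. We have $\chi_\delta\ge\chi_0$ and $|\chi_\delta|\le|\chi_0|\max(1,(v/v_0)^\delta)$. By dominated convergence, (2.6) persists for small $\delta>0$. Likewise $I_\delta$ and $I_\delta'$ are jointly continuous in $(a,\delta)\in[0,a_1]\times[0,\gamma/2]$.

   The function $\chi_\delta$ has the sign of $v-v_0$, and $q<0$ on $(0,v_0]$. Hence (2.6) gives $I_\delta(a)<0$ for all $a\ge a_1$.

   On $[0,a_1]$ we have $I_0(a)=v_0^aM(\gamma+a)$. If $\gamma>\gamma_+$, it follows that $I_\delta\le-c$ there for small $\delta$. If $\gamma=\gamma_+$, then $I_\delta(0)=0$, $I_0'(0)<0$, and $I_0<0$ on $(0,a_1]$. So $I_\delta(a)\le-ca$ on $[0,a_1]$ for small $\delta$. Fix such a $\delta$.

   By (2.5), $U(re^{\pm i\phi})$ is continuous and negative for $r>0$, and at most $-cr^\beta$ for large $r$. As $r\to0$, (2.1) and Fatou's lemma give $\limsup U(re^{\pm i\phi})/r<0$. This proves (2.3) on $\partial S$.

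   Finally, $U$ is subharmonic and $U(\lambda)\le C|\lambda|^\gamma$. The harmonic function $\operatorname{Re}[\lambda(1+\lambda)^{\beta-1}]$ is comparable to $\min(|\lambda|,|\lambda|^\beta)$ on $S$, since the expression in brackets has argument at most $\phi$ in modulus. Add a small multiple of it to $U$ and apply the Phragmén–Lindelöf principle.

2. Now take $\chi_\delta(v)=((v_1/v)^\delta-1)/\delta$ and $\chi_0(v)=\log(v_1/v)$, and define $I_\delta$ by the same formula. The integral (2.4) with $r_0=0$ equals $\alpha^\gamma e^{-a/\delta}I_\delta(a)$, where $a=(\alpha/v_1)^\delta$. By (2.1b), choose $a_1\in(0,\gamma)$ so close to $\gamma$ that
$$\int_{v_1}^\infty q(v)v^{-\gamma-1}e^{-a_1\chi_\delta(v)}\,dv>\int_0^{v_1}q^-(v)v^{-\gamma-1}\,dv$$
for $\delta=0$, and hence for small $\delta$. As $\chi_\delta$ has the sign of $v_1-v$, this gives $I_\delta(a)>0$ for $a\ge a_1$.

   On $[0,a_1]$ we have $I_0(a)=v_1^{-a}M(\gamma-a)$. The functions $I_\delta$ and $I'_\delta$ are jointly continuous for $0\le\delta\le(1-\gamma)/2$. As in Part 1, $I_\delta>0$ on $(0,a_1]$ for small $\delta$. Thus (2.4) holds with $r_0=0$.

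   It remains to remove $(0,r_0)$. If $\alpha r_0\le v_0$, the part removed is negative, so (2.4) still holds. Suppose $\alpha>v_0/r_0$. The density is at most $C/r$, so $q^-$ contributes at most $C\int_0^\infty q^-(v)\,dv/v<\infty$. When $r_0\le v_0/v_1$, the interval $[1,2]$ contributes at least $c\log(1+v_0/r_0)$. A sufficiently small $r_0$ therefore works. □

### 2.2. Cycles of steps

We order the steps by the van der Corput sequence: if $j=\sum_ib_i2^i\ge1$ in binary, then $\xi_j=\sum_ib_i2^{-i-1}$. Two properties are needed. First,

$$0,\xi_1,\dots,\xi_n,1\ \text{ are at mutual distance at least }1/(2n), \tag{2.7}$$

since they are distinct multiples of $2^{-i}$ when $n<2^i\le2n$. Second, for an interval $I\subset(0,1)$ of length $\theta$,

$$\big|\#\{j\le n:\xi_j\in I\}-\theta n\big|\le C\log(2+\theta n). \tag{2.8}$$

To see this, note that any $2^i$ consecutive indices put one point in each dyadic interval of length $2^{-i}$. Their counting error for $I$ is therefore at most 2. Split $\{1,\dots,n\}$ into consecutive blocks whose lengths are decreasing powers of 2. At most $C\log(2+\theta n)$ blocks have length at least $1/\theta$. The others form a run of fewer than $2/\theta$ indices and contribute $O(1)$.

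**Lemma 2.3.** *Let $0<\gamma<1$ and $B,K\ge1$. Let $\nu$ be a measure on $(0,\infty)$ with density at most $B\alpha^{-\gamma-1}$ and with $\nu([1,\infty))\ge1$. Put $U(\lambda)=\int\log|R(-\alpha\lambda)|\,d\nu(\alpha)$. There are $N_0\le CBK^\gamma$ numbers $\eta_1\ge\dots\ge\eta_{N_0}>0$, with*

$$\eta_1\ge1,\qquad\nu([\eta_1,\infty))\ge1,\qquad\eta_j\le C(B/j)^{1/\gamma},$$

*such that, for $\lambda\in S_K$ and $r=|\lambda|$,*

$$\sum_j\log|R(-\eta_j\lambda)|\le U(\lambda)+C\log(2+Br^\gamma). \tag{2.9}$$

*Moreover, for every interval $I\subset(0,1)$ of length $\theta$,*

$$\sum_{\xi_j\in I}\log|R(-\eta_j\lambda)|\le\theta U(\lambda)+s\log(1+\eta_Ir)+C\log^2(2+\theta Br^\gamma), \tag{2.10}$$

*where $\eta_I$ is the largest $\eta_j$ in the sum, or 0 if the sum is empty. The constants do not depend on $B$ or $K$.*

*Proof.* Put $\alpha_0=v_0/K$. Replace the part of $\nu$ on $(0,\alpha_0]$ by an atom at $\alpha_0$ of mass $C_0B\alpha_0^{-\gamma}$, and call the result $\nu'$. By (2.1a), the part removed contributes at least $-CBr\alpha_0^{1-\gamma}$ to $U$, and the atom contributes at most $-cC_0Br\alpha_0^{1-\gamma}$. For a large constant $C_0$ the replacement therefore does not increase $U$ on $S_K$.

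Let $J(\alpha)=\nu'([\alpha,\infty))$, so that $J(\alpha)\le CB\alpha^{-\gamma}$. Define $N_0=\lfloor J(\alpha_0)\rfloor$ and $\eta_j=\max\{\alpha:J(\alpha)\ge j\}$. These numbers have the stated size properties, and $\eta_j\ge\alpha$ if and only if $j\le J(\alpha)$.

Fix $\lambda\ne0$ and $I$, and put $y=\theta Br^\gamma$. To remove the logarithmic singularities, let

$$f(\alpha)=\max\{\log|R(-\alpha\lambda)|,-\ell\},\qquad\ell=C+s\log(2+y).$$

With the constant in $\ell$ large enough, the truncation acts only where $v_0<\alpha r<v_1$. The bound on sublevel sets following (2.1) gives

$$\theta\int f\,d\nu'\le\theta U(\lambda)+Cye^{-\ell/s}\le\theta U(\lambda)+C.$$

Since $f$ is locally Lipschitz and $f(0)=0$,

$$\sum_{\xi_j\in I}f(\eta_j)-\theta\int f\,d\nu'=\int_0^\infty f'(\alpha)D(\alpha)\,d\alpha,$$

where $D(\alpha)=\#\{j\le J(\alpha):\xi_j\in I\}-\theta J(\alpha)$. Write $v=\alpha r$. Then $\theta J\le Cyv^{-\gamma}$, and (2.8) gives $|D|\le C\log(2+yv^{-\gamma})$. Choose $X=C(2+y)^{1/\gamma}\ge v_1$ so that $\theta J<1/2$ for $v\ge X$. We split the integral into three ranges.

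- On $v\le v_0$ we have $|df/dv|\le C$, and the contribution is at most $C\log(2+y)$.
- On $v_0\le v\le X$, both $|D|$ and the variation of $f$ are at most $C\log(2+y)$. The latter holds because $f$ has boundedly many monotone pieces and $-\ell\le f\le C\log(1+X)$.
- On $v\ge X$, $f$ is positive and increasing. By (2.7) the count in $D$ is at most 1, and it is 0 for $\alpha>\eta_I$. The contribution is at most $\max(f(\eta_I),0)\le C+s\log(1+\eta_Ir)$.

This proves (2.10). For $I=(0,1)$ we have $-1\le D\le0$. The three contributions are then at most $C$, $C\log(2+y)$ and 0, which proves (2.9). □

**Proposition 2.4.** *Let $\gamma$ be upper admissible and let $\beta$ be as in Lemma 2.2. Given $H,L>0$, put $K=\max(1,LH)$. There are $N_0\le CK^\gamma$ step sizes $a_1\ge\dots\ge a_{N_0}>0$ with sum $H$ and $a_j\le CHj^{-1/\gamma}$ that have the following properties. For $\lambda\in S_L$ and $w=H|\lambda|$, the polynomial $Q(\lambda)=\prod_jR(-a_j\lambda)$ satisfies*

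$$|Q(\lambda)|\le\exp\big(-c\min(w,w^\beta)\big). \tag{2.11}$$

*For every interval $I\subset(0,1)$ of length $\theta$, with $a_I$ defined like $\eta_I$,*

$$\prod_{\xi_j\in I}|R(-a_j\lambda)|\le(1+a_I|\lambda|)^s\exp\big(C\log^2(2+\theta w^\gamma)-c\theta\min(w,w^\beta)\big). \tag{2.12}$$

*Proof.* Apply Lemma 2.3 to $d\nu=B\alpha^{-\gamma-1}e^{-\alpha^\delta/\delta}d\alpha$, with $B$ large. The rapid decay of this density and $\nu([\eta_1,\infty))\ge1$ give $\eta_1\le CB^{1/2}$. By (2.3) and (2.9),

$$\sum_j\log|R(-\eta_j\lambda)|\le-cB\min(r,r^\beta)+C\log(2+B)+C\log(1+r).$$

For $r\ge v_0/\eta_1$ we have $B\min(r,r^\beta)\ge cB^{1/2}$. Hence a fixed large $B$, independent of $K$, makes the right side at most $-\min(r,r^\beta)$. For $r\le v_0/\eta_1$, the left side is at most $-cr$ by (2.1a).

Since $1/\gamma>1$, the sum $\tau=\sum_j\eta_j$ lies in $[1,C]$. Set $a_j=H\eta_j/\tau$ and apply the estimates at $H\lambda/\tau\in S_K$. This gives (2.11). In the same way, (2.3) and (2.10) give (2.12). □

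A *cycle of length $H$* consists of the steps $a_j$, taken in order of increasing $\xi_j$. It depends on $L$, $H$, $\phi$, $\gamma$ and the method, but not otherwise on the problem.

### 2.3. Integration to a finite time

The lower bounds use two further observations. Let $\upsilon_L$ be the uniform probability measure on $[L/2,L]$. For $0<\gamma<1$ there are $C_1,C_2>0$ such that

$$\int_L^\infty q^+(\alpha r)r^{-\gamma-1}\,dr\le L^{-\gamma}\Big(C_2+C_1\int q(\alpha r)\,d\upsilon_L(r)\Big)\qquad\text{for all }\alpha,L>0. \tag{2.13}$$

Indeed, by (2.1c) the left side is at most $CL^{-\gamma}(1+\log(1+\alpha L))$. By (2.1a), (2.1b) and the local integrability of $q$, the integral on the right is at least $c\log(1+\alpha L)-C$.

Next, let $\sigma$ be a probability measure on a compact interval of $[0,\infty)$, and let $n_0$ be an integer. There are a real normal matrix $A$, with eigenvalues $re^{\pm i\phi}$ for points $r$ in that interval, and a unit vector $e$ such that

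$$\|f(A)e\|^2=\int|f(re^{i\phi})|^2\,d\sigma(r) \tag{2.14}$$

for all real linear combinations $f$ of $1,\lambda,\dots,\lambda^{sn_0},e^{-\lambda}$. The integrands span a finite dimensional space, so Carathéodory's theorem lets us replace $\sigma$ by a measure with finitely many atoms. For each atom $r$, take as a diagonal block of $A$ the plane rotation by $\phi$ multiplied by $r$. Give the corresponding block of $e$ a squared norm equal to the mass of the atom.

We use (2.14) with $b=0$, $x_0=e$, and $n_0$ larger than the lower bound to be proved. The problem is thus fixed before the steps are chosen, and the resulting bounds apply to every adaptive rule.

**Theorem 2.5.** *Fix a consistent explicit RK method of linear order $p$ and an angle $\phi<\pi/2$. There is $\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$ and $LT\ge\varepsilon^{-1/p}$.*

1. *Let $\gamma$ be upper admissible. There is a sequence of*
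$$N\le C(LT)^\gamma\varepsilon^{-(1-\gamma)/p}$$
*positive steps with sum $T$ such that $\|x_N-x(T)\|\le\varepsilon\|x_0-x^*\|$ for every problem (1.1) with $A\in\mathcal A(L)$ and a steady state $x^*$. It consists of cycles of a common length $H$, and*
$$\|x_k-x(t_k)\|\le C(H/t_k)^p\|x_0-x^*\|\qquad\text{whenever }t_k\ge H. \tag{2.15}$$

2. *There is one such problem on which every sequence of positive steps with sum $T$ and $\|x_N-x(T)\|\le\varepsilon\|x_0-x^*\|$ has*
$$N\ge c(LT)^{\gamma_+}\varepsilon^{-(1-\gamma_+)/p}.$$

*Proof.*

1. Use $n$ cycles of length $H=T/n$, and let $\lambda\in S_L$, $w=H|\lambda|$. Suppose first that $w\le v_0$. For each step $\alpha$, both $R(-\alpha\lambda)$ and $e^{-\alpha\lambda}$ have modulus at most $e^{-c\alpha|\lambda|}$. Their difference is at most $C(\alpha|\lambda|)^{p+1}$. Telescoping gives
$$|P_k(\lambda)-e^{-t_k\lambda}|\le Ct_kH^p|\lambda|^{p+1}e^{-ct_k|\lambda|}\le C(H/t_k)^p. \tag{2.16}$$
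Suppose next that $w\ge v_0$. Write $P_k=Q^jP$, where $j=\lfloor t_k/H\rfloor\ge1$ and $P$ is the product over an initial part of a cycle. By (2.11) and (2.12), $|QP|\le C$. Hence $|P_k|+|e^{-t_k\lambda}|\le Ce^{-cj}\le C(H/t_k)^p$. This proves (2.15).

   Taking $n=\lceil C\varepsilon^{-1/p}\rceil$ gives the required final error. The number of steps is at most $Cn\max(1,LT/n)^\gamma$, which has the stated order.

2. Scale time so that $T=1$, and put $\gamma=\gamma_+$. For steps with sum 1, let
$$u(r)=\log|P_N(re^{i\phi})|=\sum_kq(\alpha_kr).$$
By (2.2),
$$\int_0^\infty u(r)r^{-\gamma-1}\,dr=M(\gamma)\sum_k\alpha_k^\gamma=0.$$
For $H\ge2/L$, let $\sigma_H$ be the sum of the measure $r^{-\gamma-1}dr$ on $[v_0/H,L]$ and $C_1L^{-\gamma}\upsilon_L$. It is supported in $[v_0/H,L]$ and has mass at most $CH^\gamma$. Split the vanishing integral at $v_0/H$ and $L$, and use (2.13) on the last part. We find that
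$$u(r)\le-cr\ \text{ on }(0,v_0/H]\quad\Longrightarrow\quad c'H^{\gamma-1}\le\int u\,d\sigma_H+C_2NL^{-\gamma}, \tag{2.17}$$
with $c'>0$ depending only on $c$, $v_0$ and $\gamma$.

   Take $H=C_3\varepsilon^{1/p}$, with a constant $C_3\ge2$ fixed below. Let $r_1\le1$ be a small constant and $\lambda_1=r_1e^{i\phi}$. In (2.14), let $\sigma$ be the average of the unit mass at $r_1$ and the normalization of $\sigma_H$. Suppose that $N\le n_0$ steps achieve error $\varepsilon$. Then $|P_N(\lambda_1)-e^{-\lambda_1}|\le\sqrt2\,\varepsilon$. The same bound holds for the root mean square of $P_N-e^{-\lambda}$ with respect to $\sigma_H$.

   For some $c_p\ne0$ we have $\log R(-\zeta)+\zeta=c_p\zeta^{p+1}(1+O(|\zeta|))$. Therefore
$$\log P_N(\lambda_1)+\lambda_1=c_p\lambda_1^{p+1}(1+O(r_1))\sum_k\alpha_k^{p+1}.$$
   The right side is small, since $\sum_k\alpha_k^{p+1}\le1$. Exponentiating shows that $\sum_k\alpha_k^{p+1}\le C\varepsilon$. So the steps larger than $H$ have total length at most $C\varepsilon H^{-p}=CC_3^{-p}$. By (2.1a) and (2.1c), for $r\le v_0/H$,
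$$u(r)\le-c(1-CC_3^{-p})r+CC_3^{-p}r.$$
   A large $C_3$ thus gives the hypothesis of (2.17).

   On the support of $\sigma_H$ we have $|e^{-\lambda}|\le e^{-v_0\cos\phi/H}$. If $\varepsilon_0$ is small, the root mean square of $P_N$ with respect to $\sigma_H$ is consequently at most 1. Jensen's inequality gives $\int u\,d\sigma_H\le0$. Now (2.17) yields $N\ge cL^\gamma H^{\gamma-1}$, which is the claim. □

**Remark 2.1.** The restriction $\phi<\pi/2$ is necessary. If $|P_N|\le\Gamma$ on the segment $[-iL,iL]$, Bernstein's inequality gives $T=|P_N'(0)|\le\Gamma sN/L$. For purely oscillatory spectra, variable steps cannot improve the order $LT$.

### 2.4. Integration to steady state

Here no accuracy is required along the way, and eigenvalues near the origin are absent. Both facts are reflected in the change from $\gamma_+$ to $\gamma_-$.

**Theorem 2.6.** *Fix a consistent explicit RK method and $\phi<\pi/2$. Let $0<\varepsilon\le1/2$ and $\kappa=L/\mu\ge1$.*

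1. *There is a sequence of $N\le C\kappa^{\gamma_-}\log(1/\varepsilon)$ positive steps such that $\|x_N-x^*\|\le\varepsilon\|x_0-x^*\|$ for every problem (1.1) with $A\in\mathcal A(\mu,L)$.*
2. *Let $\gamma$ be lower admissible and $\kappa$ sufficiently large. There is one such problem on which every sequence of positive steps achieving this reduction has $N\ge c\kappa^\gamma\log(1/\varepsilon)$.*

*Proof.*

1. Scale so that $\mu=1$, and put $\gamma=\gamma_-$. The function $\int_0^\infty\log|R(-\alpha\lambda)|\alpha^{-\gamma-1}d\alpha$ is subharmonic and at most $C|\lambda|^\gamma$. It vanishes on $\partial S$ by (2.2), so it is nonpositive in $S$.

   Take $d\nu=B\alpha^{-\gamma-1}d\alpha$ on $(0,v_1]$. For $\lambda\in S$ with $r=|\lambda|\ge1$, (2.1b) gives
$$U(\lambda)\le-B\int_{v_1}^\infty\log|R(-\alpha\lambda)|\alpha^{-\gamma-1}\,d\alpha\le-cB\log(1+r).$$
   Apply Lemma 2.3 with $K=\kappa$. For a fixed large $B$, the right side of (2.9) is at most $-1$ when $1\le r\le\kappa$. Repeat the resulting $O(\kappa^\gamma)$ steps $\lceil\log(3/\varepsilon)\rceil$ times.

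2. With $r_0$ from Lemma 2.2, scale so that $\mu=r_0\cos\phi$. For large $\kappa$ we then have $L\ge2$. Restrict the measure in (2.4) to $[r_0,L]$ and add $C_1L^{-\gamma}\upsilon_L$. By (2.4) and (2.13), the integral of $q(\alpha r)$ against this measure is at least $-C_2L^{-\gamma}$ for every $\alpha>0$. Its mass is at least $c$.

   Normalize it to a probability measure $\sigma$ and use (2.14). The matrix obtained belongs to $\mathcal A(\mu,L)$. For $N\le n_0$, Jensen's inequality gives
$$\log\|P_N(A)e\|\ge\sum_k\int q(\alpha_kr)\,d\sigma(r)\ge-CN\kappa^{-\gamma}.$$
   The claim follows. □

## 3. Perturbed and semilinear problems

A long step amplifies the stiff part of any error made shortly before it. In this section we show that the van der Corput ordering controls this effect, and we determine what the control costs.

### 3.1. Internal stability of a cycle

Fix $\gamma\in(\gamma_+,1)$ and consider a cycle from Proposition 2.4. Now $\beta=\gamma$, so the squared logarithm in (2.12) can be absorbed:

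$$\prod_{\xi_j\in I}|R(-a_j\lambda)|\le C(1+a_I|\lambda|)^se^{-c\theta w^\gamma},\qquad w=H|\lambda|. \tag{3.1}$$

Apply one RK step of size $a$ to $y'=-Ay+G$, allowing a different forcing $G_l$ at each stage $l$. The stage values are

$$Y_i=R_i(-aA)y+a\sum_{l<i}R_{il}(-aA)G_l,\qquad i=1,\dots,s+1.$$

Here $Y_{s+1}$ is the new iterate and $R_{s+1}=R$. The polynomials satisfy $R_i(0)=1$, $\deg R_i\le s$ and $\deg R_{il}\le s-1$.

Label the stages of a whole cycle by pairs $\omega=(j,i)$, where $j$ identifies the step $a_j$. If the cycle starts from $y$, then

$$Y_\omega=P_\omega(A)y+\sum_{\omega'\text{ before }\omega}W_{\omega\omega'}(A)G_{\omega'}, \tag{3.2}$$

where $P_\omega(\lambda)=R_i(-a_j\lambda)\prod_{\xi_l<\xi_j}R(-a_l\lambda)$. For $\omega'=(j',i')$ in an earlier step,

$$W_{\omega\omega'}(\lambda)=R_i(-a_j\lambda)\Big[\prod_{\xi_{j'}<\xi_l<\xi_j}R(-a_l\lambda)\Big]a_{j'}R_{s+1,i'}(-a_{j'}\lambda).$$

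Within the same step, $W_{\omega\omega'}(\lambda)=a_jR_{ii'}(-a_j\lambda)$. Since RK methods preserve steady states, $\sum_{\omega'}W_{\omega\omega'}=(1-P_\omega)/\lambda$.

**Lemma 3.1.** *For every stage $\omega$, with maxima taken over $S_L$,*

$$\max|P_\omega|\le C,\qquad\max|(1-P_\omega)/\lambda|\le CH, \tag{3.3}$$

$$\sum_{\omega'}\max|W_{\omega\omega'}|\le CHK^{s-1}\log(2K). \tag{3.4}$$

*If $\omega$ is the final value of the cycle, the sum in (3.4) is at most $CH$.*

*Proof.* Consider the steps whose points $\xi_j$ lie in a closed interval of length $\theta$. Rank them by increasing index $j$, so that the first is the largest. By (2.7), the step of rank $n\ge2$ has index at least $(n-1)/(2\theta)$. Its size is therefore at most $CH(\theta/(n-1))^{1/\gamma}$. Consequently,

$$\text{the steps other than the first have total length at most }CH\theta^{1/\gamma}. \tag{3.5}$$

If the interval contains 0 or 1, then (2.7) shows that the first step is also at most $CH\theta^{1/\gamma}$. For any step $a\le CH\theta^{1/\gamma}$, the factor $(1+a|\lambda|)^s$ is bounded by a polynomial in $\theta w^\gamma$. The exponential in (3.1) absorbs a bounded number of such factors, at the cost of changing $c$ and $C$.

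Applying this to $[0,\xi_j]$ gives $|P_\omega|\le C$. The second bound in (3.3) follows when $w\ge1$. When $w\le1$, it follows from $|P_\omega-1|\le e^{Cw}-1$.

For the final value of the cycle, apply the same argument to $[\xi_{j'},1]$. It gives $|W_{\omega\omega'}|\le Ca_{j'}$, and these bounds sum to at most $CH$.

Now let $\omega$ be arbitrary. Terms from the same step contribute at most $CHK^{s-1}$ to (3.4). For an earlier step $j'$, put $\theta=\xi_j-\xi_{j'}$ and consider the interval $[\xi_{j'},\xi_j]$.

If $j'$ has rank one in this interval, all other factors are absorbed. Then

$$|W_{\omega\omega'}|\le Ca_{j'}(1+a_{j'}|\lambda|)^{s-1}\le Ca_{j'}K^{s-1},$$

and these terms also sum to at most $CHK^{s-1}$.

Otherwise the factor belonging to $j'$ is absorbed, and at most one other factor is not. Thus

$$|W_{\omega\omega'}|\le Ca_{j'}(1+w)^se^{-c\theta w^\gamma}\le Ca_{j'}\min(K,\theta^{-1/\gamma})^s\le Ca_{j'}K^{s-1}\theta^{-1/\gamma}.$$

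Group these terms according to $2^{-l-1}<\theta\le2^{-l}$. No step in such a group has rank one in $[\xi_j-2^{-l},\xi_j]$. By (3.5), each group contributes at most $CHK^{s-1}$. Since $\theta\ge1/(2N_0)$, there are at most $C\log(2K)$ groups. □

### 3.2. The cost of stable integration

Call a sequence of steps with sum $T$ *$\Gamma$-stable* on $\mathcal A(L)$ if it has the following property for every problem (1.1) with $A\in\mathcal A(L)$. Changing $x_0$ by a vector of norm at most $\rho_0$, and each evaluation of the right hand side by a vector of norm at most $\rho$, changes every iterate by at most $\Gamma(\rho_0+T\rho)$. The exact flow has the corresponding property with $\Gamma=1$.

We also consider the semilinear problem

$$x'=F(x):=-Ax+g(x),\qquad A\in\mathcal A(L),\qquad\|g(x)-g(\tilde x)\|\le\Lambda\|x-\tilde x\|. \tag{3.6}$$

**Theorem 3.2.** *Fix a consistent explicit $s$-stage RK method and $\phi<\pi/2$. Let $\gamma_*=1-(1-\gamma_+)/s$.*

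1. *For each $\bar\gamma>\gamma_*$ there are $C,\Gamma,\delta>0$ with the following property. For $LT\ge1$ there is a sequence of $N\le C(LT)^{\bar\gamma}$ positive steps with sum $T$ that is $\Gamma$-stable on $\mathcal A(L)$.*

2. *If $LT$ exceeds a threshold depending also on $\Lambda T$, the same steps applied to any problem (3.6) give*
$$\max_{0\le k\le N}\|x_k-x(t_k)\|\le C'(LT)^{-1+1/s-\delta}\,T\|F(x_0)\|,$$
*where $C'$ depends only on the method, $\phi$, $\bar\gamma$ and $\Lambda T$.*

3. *Suppose that $\deg R=s\ge2$. For every $\Gamma\ge1$ there is $c_\Gamma>0$ such that, for sufficiently large $LT$, each $\Gamma$-stable sequence of positive steps with sum $T$ has $N\ge c_\Gamma(LT)^{\gamma_*}$.*

For $s=1$ we have $\gamma_*=\gamma_+$, and the corresponding lower bound for accurate integration is that of Theorem 2.5.

*Proof.*

1. Choose $\gamma\in(\gamma_+,1)$ and $0<\delta<1/(2s)$ with $1-(1-\gamma)(1/s-2\delta)\le\bar\gamma$. Use $n=\lceil(LT)^{1-1/s+2\delta}\rceil$ cycles of length $H=T/n$. Then $K\le(LT)^{1/s-2\delta}$. Hence $N\le CnK^\gamma\le C(LT)^{\bar\gamma}$, and
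$$HK^{s-1}\log(2K)\le T(LT)^{-2s\delta}\log(2LT)\le CT. \tag{3.7}$$
By (2.11), $\|Q(A)^l\|\le1+\sqrt2$ for all $l$. By Lemma 3.1, the perturbations within one cycle change its final value by at most $CH\rho$. The deviation at the start of any cycle is therefore at most $C(\rho_0+T\rho)$. By (3.2)–(3.4) and (3.7), a bound of the same form holds within the cycle.

2. In this part constants may depend on $\Lambda T$. Put $V=\|F(x_0)\|$. Since $\langle F(x)-F(\tilde x),x-\tilde x\rangle\le\Lambda\|x-\tilde x\|^2$, comparing the solution with its time translates gives $\|x'(t)\|\le e^{\Lambda T}V$ on $[0,T]$.

   Let $\bar x_i=x(iH)$, and let $e_i$ be the numerical value at time $iH$ minus $\bar x_i$. During the next cycle use the variable $y=x-\bar x_i$. It satisfies
$$y'=-Ay+F(\bar x_i)+G,\qquad G=g(\bar x_i+y)-g(\bar x_i),\qquad\|G\|\le\Lambda\|y\|.$$
   By (3.2), the stage values are
$$Y_\omega=P_\omega(A)e_i+\Big(\frac{1-P_\omega}{\lambda}\Big)(A)F(\bar x_i)+\sum_{\omega'}W_{\omega\omega'}(A)G_{\omega'}.$$
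   For large $LT$, (3.4) and the first inequality in (3.7) bound the norm of the last sum by $\frac12\max_\omega\|Y_\omega\|$. With (3.3), this gives
$$\max_\omega\|Y_\omega\|\le C(\|e_i\|+HV). \tag{3.8}$$
   At the end of the cycle, Lemma 3.1 and (3.8) bound that sum by $C\Lambda H(\|e_i\|+HV)$.

   For the exact solution, variation of constants gives
$$\bar x_{i+1}-\bar x_i=\Big(\frac{1-e^{-H\lambda}}{\lambda}\Big)(A)F(\bar x_i)+O(\Lambda H^2V).$$
   Subtracting, we obtain
$$e_{i+1}=Q(A)e_i+E(A)F(\bar x_i)+d_i,\qquad\|d_i\|\le C\Lambda H(\|e_i\|+HV),$$
   where $E(\lambda)=(e^{-H\lambda}-Q(\lambda))/\lambda$.

   The first inequality in (2.16), together with (2.11), gives $|E|\le CH\min(w,1)$ on $S_L$. Also $|Q|^l\le e^{-cl\min(w,1)}$. Hence $\|Q(A)^lE(A)\|\le CH/(l+1)$. Summing the recursion from $e_0=0$ yields
$$\|e_i\|\le CHV\log(2n)+C\Lambda H\sum_{l<i}\|e_l\|.$$
   The discrete Gronwall inequality gives $\|e_i\|\le CHV\log(2n)$. By (3.8) and the bound on $x'$, the same estimate holds for the error at every intermediate step. Finally, $H\log(2n)\le CT(LT)^{-1+1/s-\delta}$.

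3. Scale so that $T=1$, and put $\gamma=\gamma_+$. Denote the coefficients and weights of the RK tableau by $\mathsf a_{il}$ and $\mathsf b_i$. The coefficient of $z^{s-1}$ in $R_{s+1,1}(z)$ is $\mathsf b_s\mathsf a_{s,s-1}\cdots\mathsf a_{21}$. This is also the coefficient of $z^s$ in $R$, so it is nonzero. By equivalence of norms on polynomials of degree $s-1$,
$$\max_{0\le\lambda\le L}|R_{s+1,1}(-\alpha\lambda)|\ge c(\alpha L)^{s-1}.$$
   Perturb only the first stage of the $k$th step of a scalar problem. Stability then forces $\alpha_k(\alpha_kL)^{s-1}\le C\Gamma$. Thus every step is at most
$$H=(C\Gamma)^{1/s}L^{-1+1/s}.$$
   For large $L$ we have $H\ge2/L$, and (2.1a) supplies the hypothesis of (2.17).

   Stability with respect to $x_0$, applied to the rotation blocks of Section 2.3, gives $u(r)\le\log\Gamma$ on $[0,L]$. So (2.17) implies
$$cH^{\gamma-1}\le CH^\gamma\log\Gamma+C_2NL^{-\gamma}.$$
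   Since $s\ge2$, $H\to0$ as $L\to\infty$, and the first term on the right can be absorbed. Therefore $N\ge cL^\gamma H^{\gamma-1}\ge c_\Gamma L^{\gamma_*}$. □

## 4. Conclusions

On sectorial problems, the linear growth of the step count with the stiffness is a consequence of the step size strategy. Every consistent explicit RK method can do polynomially better by varying its steps, and the roots of its stability polynomial determine how much better. For linear systems the exponents are $\gamma_-$ for steady state and $\gamma_+$ for finite time. When $\deg R=s$, stability under perturbations of the right hand side gives the exponent $\gamma_*$. Up to an arbitrarily small loss, this exponent also suffices for semilinear problems with a globally Lipschitz nonlinearity.

These results make the comparison raised in [5] precise. No method has a smaller exponent than forward Euler. On symmetric problems, every fixed method of order at least two has a strictly larger one, however its steps are chosen. At a finite time higher order still pays in the dependence on the tolerance, through the factor $\varepsilon^{-(1-\gamma_+)/p}$.

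The bounds are asymptotic, and we have not optimized their constants. Our step sequences require $L$ and $\phi$, and for steady state also $\mu$. It remains open whether a step size controller can attain the same exponents without this information. The lower bound $\gamma_*$ concerns stable sequences, and we do not know whether smooth semilinear problems can be integrated with a smaller exponent when that requirement is dropped.
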